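# HOW SMALL CAN AN IMPUTATION CELL BE? SHARP THRESHOLDS AND HIDDEN RESPONSE GROUPS

Claude

*Autonomous unpublished manuscript*

Survey agencies collapse small imputation cells at the risk of bias. We determine how small the cells may be for estimating the mean of a bounded variable that is missing at random within cells. Consider $n$ equally weighted units in cells of a common nonrandom size $m$, with response probabilities in an unknown compact set $S\subset(0,1]$. We find a constant $\kappa(S)$ and a pseudo likelihood imputation method, free of tuning parameters, with the following property. If $m\sim c\log n$ and $c>1/\{2\kappa(S)\}$, the method is asymptotically efficient. If $c<1/\{2\kappa(S)\}$, no estimator is uniformly root-$n$ consistent, even when $S$ is known. For $S=[\varepsilon,1]$ with $1/4\le\varepsilon<1$, we show that $\kappa(S)=2\operatorname{artanh}\sqrt\varepsilon$ and find the asymptotic minimax mean squared error, including its constant. Suppose next that the cells form at most $K$ hidden groups, each with a common response probability above a known positive bound. Then a fixed cell size permits uniform root-$n$ estimation if and only if it is at least $2K-1$. No separation of the groups is needed. In contrast, every collapsing rule based on the response pattern needs cells of logarithmic size to reduce its bias to order $n^{-1/2}$, already for two groups.

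**1. Introduction.** The standard treatment of nonresponse in a survey variable $Y$ divides the sample into imputation cells according to a fully observed categorical variable $Z$. If response is independent of $Y$ within each cell, that is, if $Y$ is missing at random (MAR), the respondents of a cell represent its nonrespondents. A finer classification makes MAR more credible, but leaves some cells with few respondents or none. Such cells are usually collapsed.

Fang, Hong and Shao (2009) point out that collapsing is subjective and can destroy the MAR property. They avoid it by assuming a parametric model for $P(Z=z|Y)$ and maximizing a pseudo empirical likelihood. In their limit theory the number of cells is fixed, so that every cell is eventually large. This leaves two questions about the small cells that motivate their work.

1. How many units must a cell contain for root-$n$ or efficient estimation to be possible, when no parametric model links the cells?
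2. Collapsing is legitimate within response homogeneity groups, that is, sets of cells with a common response probability [Särndal, Swensson and Wretman (1992)]. If a few such groups exist but nobody knows which cells belong together, can their existence be used?

We answer both questions for the overall mean of a bounded $Y$, conditionally on the cell sizes. Our upper bounds allow unequal cell sizes and survey weights of order $1/n$. The matching lower bounds concern equal sizes and weights.

The answer to the first question is a sharp threshold $\log n/\{2\kappa(S)\}$, where $S\subset(0,1]$ is a compact set containing the response probabilities. A single estimator attains this threshold for every $S$, without knowing $S$.

The answer to the second question is yes. With $K$ hidden groups and a known lower bound on the response probabilities, $2K-1$ units per cell suffice for root-$n$ estimation, and $2K-2$ do not suffice for consistency. Collapsing by the response pattern cannot achieve this. Hidden groups with a common distribution of $Y$, on the other hand, leave the logarithmic threshold unchanged.

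Several lines of earlier work are close to ours. For $s$ cells with arbitrary probabilities, Zeng, Balakrishnan, Han and Kennedy (2024) bound the mean squared error of the usual estimator by a multiple of $s^2/n^2+1/n$, and prove a minimax lower bound within a logarithmic factor. These bounds are worst cases over the cell probabilities and do not locate a critical cell size. Greenshtein and Ritov (2022, 2026) treat small strata with nonresponse by estimating a mixing distribution by maximum likelihood. They report good performance even though the mean is not identified. Our estimator is a pseudo likelihood version of theirs, and Theorem 1 bounds its error without identifiability. Lee and Weidner (2021) use polynomials in the propensity score to construct bounds that are tight at a prescribed reference value. The squared polynomials in our proofs extend that device, but are never supplied to the estimator.

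The number $2K-1$ is the classical threshold for identifying a binomial mixture [Teicher (1963)]. Identification does not give a root-$n$ rate: without separation, a $K$-component mixing distribution can typically be estimated from $s$ observations only at the rate $s^{-1/(4K-2)}$ [Heinrich and Kahn (2018)]. The standard theory of classification into latent groups uses separation and a growing number of observations per cell [Bonhomme and Manresa (2015)].

Our tools also have precedents. Chebyshev polynomials were used for unseen species by Wu and Yang (2019), and for panel logit models by Davezies, D'Haultfœuille and Laage (2021). Wu and Yang (2020) compare finite mixtures by polynomial interpolation. Lemma A.2 adapts the duality argument of Polyanskiy and Wu (2019).

Section 2 defines the estimator and gives a finite sample bound. Section 3 finds the critical cell size. Section 4 treats hidden groups and collapsing rules. Section 5 covers variance estimation and numerical values. All proofs are in the Appendix.

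**2. Pseudo likelihood imputation.** There are $s$ cells; in a stratified survey, a cell is a stratum crossed with a category of $Z$. Cell $j$ contains $n_j\ge1$ sampled units, and $n=\sum_jn_j$. In cell $j$, the values $Y_{ji}\in[0,1]$ have a common unknown distribution with mean $\mu_j$ and variance $\sigma_j^2$. The response indicators $\delta_{ji}$ are Bernoulli with unknown mean $\phi_j$. All these variables are independent, and $Y_{ji}$ is observed when $\delta_{ji}=1$. Write $R_j=\sum_i\delta_{ji}$, and let $\bar Y_j$ be the respondent mean. A cell is *empty* if $R_j=0$.

Each unit in cell $j$ has a nonrandom weight $w_j>0$. Put $W_j=n_jw_j$. Throughout we assume that $\sum_jW_j=1$ and $w=\max_jw_j\le C_0/n$ for a fixed $C_0$, on which other constants may depend. The parameter is

$$\theta=\sum_{j=1}^sW_j\mu_j.$$

This is the population mean when the $W_j$ are the population shares of the cells. When they are sums of design weights, $\theta$ differs from the population mean by a sampling error that does not involve nonresponse. The design is *balanced* if $n_j=m$ and $w_j=1/n$ for all $j$.

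For a nonempty compact $S\subset(0,1]$, let $\mathcal P(S)$ be the class of populations with every $\phi_j\in S$. Define

$$L_n=\sum_{j=1}^s\frac{w_j}{\phi_j}\sum_{i=1}^{n_j}\delta_{ji}(Y_{ji}-\mu_j),\qquad v_n=\operatorname{Var}(L_n)=\sum_{j=1}^s\frac{W_j^2\sigma_j^2}{n_j\phi_j}.$$

The variance $v_n$ is the usual information bound given the cell sizes, whether or not the $\phi_j$ are known [see Hahn (1998)]. We call an estimator $T$ *efficient* over a class if $\sqrt n\,E|T-\theta-L_n|\to0$ uniformly over that class.

Our method imputes $\bar Y_j$ in every nonempty cell. For the empty cells, it extrapolates from the way $\bar Y_j$ varies with $R_j$ among cells of the same size. Fix a size $m$ that occurs, and let $J_m=\{j:n_j=m\}$, $\Omega_m=\sum_{j\in J_m}W_j$ and $\omega_j=W_j/\Omega_m$. Summarize these cells by the probability vector $\hat p$ with the $2m+1$ entries

$$\hat p(0)=\sum_{j\in J_m}\omega_jI_{\{R_j=0\}},\qquad \hat p(r,1)=\sum_{j\in J_m}\omega_j\bar Y_jI_{\{R_j=r\}},$$

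$$\hat p(r,0)=\sum_{j\in J_m}\omega_j(1-\bar Y_j)I_{\{R_j=r\}},\qquad r=1,\ldots,m.$$

Let $b_r(\phi)=\binom mr\phi^r(1-\phi)^{m-r}$. For a distribution $G$ of $(\phi,\mu)$ on $[0,1]^2$, put

$$p_G(0)=\int b_0\,dG,\qquad p_G(r,1)=\int\mu b_r\,dG,\qquad p_G(r,0)=\int(1-\mu)b_r\,dG.$$

Let $\hat G$ be any measurably chosen maximizer of the concave pseudo log-likelihood

$$\sum_x\hat p(x)\log p_G(x).\tag{1}$$

A maximizer exists by weak compactness. Empty cells of size $m$ receive the value $\hat\tau_m=\int\mu b_0\,d\hat G/\int b_0\,d\hat G$, with $0/0=1/2$. The imputed estimator is

$$\hat\theta=\sum_{j:R_j>0}W_j\bar Y_j+\sum_{j:R_j=0}W_j\hat\tau_{n_j}.$$

For the analysis, call a function $a:\{0,1\}^m\to\mathbb R$ with $a(0,\ldots,0)=1$ an *extrapolator* of size $m$. For independent Bernoulli variables $\delta_1,\ldots,\delta_m$ with mean $\phi$, let

$$P_a(\phi)=E\,a(\delta),\qquad V_a(\phi)=E\,a(\delta)^2,\qquad\|a\|=\max|a|.$$

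When $P_a$ is nearly zero, the probability that a cell is empty is nearly a linear combination of the probabilities of the other response patterns.

THEOREM 1. *Suppose that $\phi_j\ge\varepsilon>0$ for all $j$. Let $e_m=\sum_{j\in J_m}W_j(\hat\tau_m-\mu_j)I_{\{R_j=0\}}$. Then*

$$\hat\theta-\theta=L_n+\zeta+\sum_me_m,\qquad E\zeta^2\le sw^2/\varepsilon^2.\tag{2}$$

*For every extrapolator $a$ of size $m$ with $P_a\ge0$ on $[0,1]$,*

$$E|e_m|\le\sum_{j\in J_m}W_jP_a(\phi_j)+29m\Big\{w\sum_{j\in J_m}W_jV_a(\phi_j)\Big\}^{1/2}+48m^2w\|a\|.\tag{3}$$

The estimator does not depend on $a$, so in (3) we may choose $a$ with full knowledge of the population.

**3. The critical cell size.** Define

$$B_m(S)=\inf\Big\{\max_S|P_a|:\ a\text{ is an extrapolator of size }m,\ \max_SV_a\le1\Big\},$$

$$\kappa(S)=\sup_{m\ge1}\frac1m\log\frac1{B_m(S)}.$$

Each $B_m(S)$ is the value of a convex program. The choice $a=1-\delta_1$ shows that $\kappa(S)>0$. We allow $\kappa(S)=\infty$, with $1/\infty=0$.

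THEOREM 2. *Let $S\subset(0,1]$ be compact, let $c>0$, and let $n\to\infty$.*

(a) *If $c>1/\{2\kappa(S)\}$ and $\min_jn_j\ge c\log n$, then $\hat\theta$ is efficient over $\mathcal P(S)$.*

(b) *Suppose that $c<1/\{2\kappa(S)\}$ and the design is balanced with $m\le c\log n$. There is an $\eta>0$ such that, for all large $n$ and every estimator $T$,*

$$\sup_{\mathcal P(S)}P(|T-\theta|>n^{-1/2+\eta})\ge1/4.$$

*This remains true if the distribution of $Y$ in each cell is one of two fixed, known distributions with different means.*

(c) *If $\kappa(S)<\infty$, then uniformly over all balanced designs,*

$$\sup_{\mathcal P(S)}E|\hat\theta-\theta|\le n^{o(1)}\inf_T\sup_{\mathcal P(S)}E|T-\theta|.$$

The competitors $T$ may use $S$, whereas $\hat\theta$ does not. Thus knowledge of $S$ does not change the critical size to first order. Root-$n$ consistency and full efficiency become possible at the same threshold, and below it $\hat\theta$ still has the best polynomial rate.

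The last assertion of (b) covers the model $P(Z=j|Y=y)\propto\exp(\alpha_j+\beta_jy)$ with free intercepts, even if each slope $\beta_j$ has only two possible values. So a model for $Z$ given $Y$ need not help once its parameters are specific to the cells.

To evaluate $\kappa(S)$, drop the constraint on $V_a$. Let $t_m(S)$ be the minimum of $\max_S|P|$ over real polynomials of degree at most $m$ with $P(0)=1$. Put $g(S)=\sup_mm^{-1}\log\{1/t_m(S)\}$. The same quantities govern iterative methods for linear equations [Driscoll, Toh and Trefethen (1998)]. For $S=[\varepsilon,1]$ with $\varepsilon<1$, the minimizer is a rescaled Chebyshev polynomial, and

$$t_m([\varepsilon,1])=\frac1{\cosh(m\gamma)},\qquad g([\varepsilon,1])=\gamma,\qquad\text{where }\gamma=\log\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.\tag{4}$$

THEOREM 3. *Let $S\subset(0,1]$ be compact and let $\varepsilon=\min S$.*

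(a) *If $\varepsilon\ge1/2$, then $\kappa(S)=g(S)$. If $S=[\varepsilon,1]$ with $1/4\le\varepsilon<1$, then $\kappa(S)=\gamma$.*

(b) *$\kappa(S)=\infty$ if and only if $S$ has logarithmic capacity zero. For $\varepsilon\le1/4$ and an absolute constant $C$,*

$$\tfrac32\log\{1/(1-\varepsilon)\}\le\kappa([\varepsilon,1])\le C\varepsilon.$$

(c) *Suppose that $S=[\varepsilon,1]$ with $1/4\le\varepsilon<1$, or that $S$ is infinite and $\varepsilon>1/2$. As $n\to\infty$, uniformly over all balanced designs,*

$$\inf_T\sup_{\mathcal P(S)}E(T-\theta)^2=\frac{1+o(1)}4\max\Big\{\frac1{\varepsilon n},\ t_m(S)^2\Big\}.\tag{5}$$

Under the conditions of (c), small cells cause no first-order loss in minimax risk exactly when $\varepsilon n\,t_m(S)^2\le1+o(1)$. Since $\gamma\sim2\sqrt\varepsilon$ as $\varepsilon\to0$, part (b) shows that some restriction on $\varepsilon$ is necessary in (a).

**4. Hidden response groups and collapsing.** Fix $0<\varepsilon<1$. Let $\mathcal P_K$ be the class of populations whose response probabilities take at most $K$ distinct values in $[\varepsilon,1]$. The values and the group memberships are unknown. Groups may be arbitrarily rare or arbitrarily close, and the distribution of $Y$ may differ between any two cells.

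Define $\hat\theta_K$ like $\hat\theta$, but maximize (1) only over those $G$ whose $\phi$-marginal is supported on at most $K$ points of $[\varepsilon,1]$.

THEOREM 4. *Let $\gamma$ be as in* (4).

(a) *There is a constant $C$ depending on $K$ and $\varepsilon$ such that*

$$\sup_{\mathcal P_K}E|\hat\theta_K-\theta|\le C\Big\{n^{-1/2}+\sum_{j:n_j\le2K-2}W_je^{-\gamma n_j}\Big\}.$$

*If $\varepsilon>1/2$, then $C$ can be taken independent of $K$.*

(b) *There is a $c>0$ depending only on $\varepsilon$ such that, for every balanced design,*

$$\inf_T\sup_{\mathcal P_K}E|T-\theta|\ge c\{n^{-1/2}+e^{-\gamma m}I_{\{m\le2K-2\}}\}.$$

(c) *Suppose that every $\phi_j$ is at least $\varepsilon$ and lies within $\eta\ge0$ of one of $K$ points of $[\varepsilon,1]$. If $\min_jn_j\ge2K\ell$ for a positive integer $\ell$, then*

$$E|\hat\theta-\theta|\le C(n^{-1/2}+\eta^{2\ell}),$$

*where $C$ depends on $K$, $\ell$ and $\varepsilon$. For fixed $K$, $\hat\theta$ is efficient over $\mathcal P_K$ whenever $\min_jn_j\to\infty$, however slowly.*

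Parts (a) and (b) give the threshold $2K-1$. By (c), one more unit per cell removes the need to know $K$ or $\varepsilon$. It also gives a second-order error when the groups are only approximately homogeneous.

We now compare these results with collapsing. A *collapsing rule* partitions the cells using their labels, the response indicators and possibly independent randomization, but not the values of $Y$. Each part must contain a respondent, and nonrespondents receive the respondent mean of their part. If the whole sample has no respondent, any value in $[0,1]$ is reported. This covers merging until respondents outnumber nonrespondents, the agency practice described by Fang, Hong and Shao (2009). It also covers every way of clustering the observed response rates.

THEOREM 5. *Let $0<\phi'<\phi''<1$ and $\psi=\phi''(1-\phi')/\{\phi'(1-\phi'')\}$. For every balanced design and every collapsing rule, the resulting estimator $T$ satisfies*

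$$\sup_{\mathcal P(\{\phi',\phi''\})}E(T-\theta)\ge\frac{\psi-1}{2(\psi+1)}(1-\phi'')^m-2(1-\phi')^n.$$

Take $\phi'=\varepsilon$ and $\phi''$ close to $\varepsilon$. Then a collapsing rule with bias $O(n^{-1/2})$ over $\mathcal P_2$ needs

$$m\ge\{1-o(1)\}\frac{\log n}{2\log\{1/(1-\varepsilon)\}},\tag{6}$$

whereas $\hat\theta_2$ needs only $m=3$. By Theorem 3, the constant in (6) even exceeds the one that $\hat\theta$ needs over all of $\mathcal P([\varepsilon,1])$. The reason is that empty cells tend to have lower response probabilities than the cells that could donate to them. Correcting for this requires extrapolation, and collapsing only averages.

**5. Variance estimation and numerical values.** In the efficient regimes, the textbook variance estimator needs no adjustment. Let $\hat\sigma_j^2$ be the sample variance of the respondents in cell $j$, and put $\hat v=\sum_{j:R_j\ge2}W_j^2\hat\sigma_j^2/R_j$.

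COROLLARY 1. *Assume the conditions of Theorem* 2(a), *or those of the last assertion of Theorem* 4(c). *Along any sequence of populations with $\liminf nv_n>0$, we have $(\hat\theta-\theta)/\sqrt{\hat v}\to_dN(0,1)$.*

Table 1 evaluates the thresholds when the response probabilities may lie anywhere in $[\varepsilon,1]$.

TABLE 1
*Asymptotic critical cell size divided by $\log n$*

| $\varepsilon$ | 0.25 | 0.40 | 0.50 | 0.60 | 0.75 |
|---|---|---|---|---|---|
| Lower bound (6) for collapsing | 1.738 | 0.979 | 0.721 | 0.546 | 0.361 |
| Optimal, attained by $\hat\theta$ | 0.455 | 0.335 | 0.284 | 0.242 | 0.190 |

These are first-order values, and we have not studied finite sample performance by simulation. We also have no closed form for $\kappa([\varepsilon,1])$ when $\varepsilon<1/4$, although Theorem 2 applies there.

## APPENDIX

We use four operations on extrapolators.

- *Symmetrization*, that is, conditioning on $\sum_i\delta_i$, preserves $P_a$ and increases neither $V_a$ nor $\|a\|$. We write $a_r$ for the symmetrized value at $\sum_i\delta_i=r$. Thus $a_0=1$ and $P_a=\sum_ra_rb_r$.
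- Taking a *product* over disjoint blocks of units multiplies each of $P_a$, $V_a$ and $\|a\|$.
- *Padding* by $k$ units means multiplying by $\prod(1-\delta_i)$ over $k$ new units. It multiplies $P_a$ and $V_a$ by $(1-\phi)^k$.
- *Clipping* to $[-A,A]$, where $A\ge1$, changes $P_a$ by at most $V_a/A$ and does not increase $V_a$.

LEMMA A.1. *Let $\varepsilon=\min S$, and consider extrapolators of the form*

$$a(\delta)=\prod_{i=1}^m(1-\delta_i/x_i),\qquad x_i\in[\varepsilon,1].\tag{7}$$

(i) *The minimum $t_m(S)$ is attained by $P_a$ for some $a$ of this form.*

(ii) *Suppose that at most $k\le m$ of the $x_i$ differ from $1$. Then $\|a\|\le\varepsilon^{-k}$, and $V_a\le\varepsilon^{-2k}(1-\varepsilon)^{m-k}$ on $[\varepsilon,1]$. If $\varepsilon\ge1/2$, then also $\|a\|\le1$ and $V_a\le\{(1-\varepsilon)/\varepsilon\}^m$ there.*

(iii) *$g(S)/C\le\kappa(S)\le g(S)$ for a constant $C$ depending on $\varepsilon$.*

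PROOF. Here $P_a(\phi)=\prod_i(1-\phi/x_i)$. If $|S|\le m$, let the $x_i$ cover $S$. Otherwise $\phi,\ldots,\phi^m$ form a Haar system on $S$. By the alternation theorem, the minimizing polynomial alternates in sign at $m+1$ points of $S$, so it has $m$ roots in $[\varepsilon,1]$. This proves (i).

The first bounds in (ii) follow from $|1-\delta_i/x_i|\le1/\varepsilon$. If $\varepsilon\ge1/2$, then $0\le1/x_i-1\le(1-\varepsilon)/\varepsilon\le1$. Hence $E(1-\delta_i/x_i)^2=1-\phi+\phi(1/x_i-1)^2\le(1-\varepsilon)/\varepsilon$ for $\phi\ge\varepsilon$.

For (iii), clearly $B_m\ge t_m$. Let $C=1+\lceil2\varepsilon^{-1}\log(1/\varepsilon)\rceil$. Padding the extrapolator in (i) to size $Cm$ makes $V_a\le1$ on $S$, so $B_{Cm}\le t_m$. □

PROOF OF THEOREM 1. We proceed in three steps.

**Step 1.** The nonempty cells. Identity (2) holds with

$$\zeta=\sum_{j:R_j>0}w_j\Big(\frac{n_j}{R_j}-\frac1{\phi_j}\Big)\sum_i\delta_{ji}(Y_{ji}-\mu_j).$$

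Let $R$ be binomial with parameters $m$ and $\phi$. Since $1/r\le1/(r+1)+3/\{(r+1)(r+2)\}$ for $r\ge1$,

$$E(R^{-1};R>0)\le\frac1{m\phi}+\frac3{(m\phi)^2}.\tag{8}$$

Expanding the square gives

$$E\{R(m/R-1/\phi)^2;R>0\}\le3/\phi^2+2m(1-\phi)^m/\phi\le4/\phi^2.$$

The terms of $\zeta$ are independent and centered, and $\sigma_j^2\le1/4$. This proves the bound in (2).

**Step 2.** The fitted probabilities. Fix $m$. Let $G_0$ put mass $\omega_j$ at $(\phi_j,\mu_j)$ for $j\in J_m$. Write $p=p_{G_0}$ and $\omega=mw/\Omega_m$, so that $\omega_j\le\omega$. Then $E\hat p=p$ and $\operatorname{Var}\{\hat p(x)\}\le\omega p(x)$. Therefore

$$X=\sum_{x:p(x)>0}\frac{\{\hat p(x)-p(x)\}^2}{p(x)}\quad\text{satisfies}\quad EX\le3m\omega.$$

By the definition of $\hat G$, the Kullback–Leibler divergences satisfy $\mathrm{KL}(\hat p,p_{\hat G})\le\mathrm{KL}(\hat p,p)\le X$. Let $h^2(q,p)=\sum_x\{\sqrt{q(x)}-\sqrt{p(x)}\}^2$. Since $h^2\le\mathrm{KL}$, we have $h(q,p)\le2\sqrt X$ for both $q=\hat p$ and $q=p_{\hat G}$.

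Take any extrapolator $a$ and put $\bar V=\int V_a\,dG_0$. Write $a_x=a_r$ for $x=(r,0)$ or $(r,1)$. We have $|q-p|\le2\sqrt p\,|\sqrt q-\sqrt p|+(\sqrt q-\sqrt p)^2$. By the Cauchy–Schwarz inequality, both choices of $q$ satisfy

$$\sum_x|a_x||q(x)-p(x)|\le\Delta:=4\sqrt{\bar VX}+4\|a\|X.\tag{9}$$

In particular,

$$\Big|\int P_a\,d(\hat G-G_0)\Big|\le\Delta.\tag{10}$$

**Step 3.** The empty cells. Let $M(G)=\int\mu b_0\,dG$ and $\xi=M(G_0)-\sum_{j\in J_m}\omega_j\mu_jI_{\{R_j=0\}}$. Then $E\xi^2\le\omega p(0)\le\omega\bar V$, and

$$e_m/\Omega_m=\{\hat p(0)-p_{\hat G}(0)\}\hat\tau_m+M(\hat G)-M(G_0)+\xi.$$

For every $G$ we have $M(G)=\int\mu P_a\,dG-\sum_{r\ge1}a_rp_G(r,1)$. Hence (9) gives

$$|e_m|/\Omega_m\le|D_a|+3\Delta+|\xi|,\qquad D_a=\int\mu P_a\,d(\hat G-G_0).\tag{11}$$

If $P_a\ge0$, then (10) shows that both $\int\mu P_a\,d\hat G$ and $\int\mu P_a\,dG_0$ lie between $0$ and $\int P_a\,dG_0+\Delta$. The latter quantity therefore bounds $|D_a|$. Taking expectations in (11) yields

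$$E|e_m|/\Omega_m\le\int P_a\,dG_0+(16\sqrt3+1)\sqrt{m\omega\bar V}+48m\omega\|a\|,$$

which implies (3). □

Inequalities (9)–(11) hold for all extrapolators simultaneously. They remain valid if (1) is maximized over any class containing $G_0$. We also record that

$$EL_n^2\le\frac w{4\varepsilon},\qquad E\zeta^2\le\frac{C_0^2}{\varepsilon^2n\min_jn_j},\qquad\sum_{m>\varepsilon^{-1}\log n}E|e_m|\le\frac1n.\tag{12}$$

The last bound follows from $E|e_m|\le\Omega_m(1-\varepsilon)^m$.

LEMMA A.2. *Consider a balanced design. Let $\mathcal P_0\subset\mathcal P(S)$ consist of the populations in which $Y$ is constant, equal to $0$ or $1$, within each cell.*

(i) *Every estimator satisfies $\sup_{\mathcal P_0}E|T-\theta|\ge t_m(S)/2$.*

(ii) *Let $\rho\ge200s^{-1/2}$. Suppose that no extrapolator of size $m$ has both $|P_a|\le\rho$ and $V_a\le s\rho^2$ on $S$. Then every estimator satisfies $\sup_{\mathcal P_0}P(|T-\theta|>\rho/64)\ge1/4$.*

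PROOF. Let $\Pi$ be a distribution of $(\phi,u)$ on $S\times\{-1,1\}$. Put

$$p_r=\int b_r\,d\Pi,\qquad d_r=\int ub_r\,d\Pi,\qquad d=\int u\,d\Pi=\sum_{r=0}^md_r.$$

For $|\lambda|\le1$, define a prior $\Pi_\lambda$ on $\mathcal P_0$ as follows. Independently in each cell, draw $(\phi,u)$ from $\Pi$, multiply $u$ by an independent sign with mean $\lambda$, and set $Y=(1+u)/2$.

The sufficient statistic of a cell is $R=0$ with probability $p_0$, and is $(R,u)=(r,\pm1)$ with probability $(p_r\pm\lambda d_r)/2$ for $r\ge1$. Under the prior, $\theta$ has mean $(1+\lambda d)/2$ and variance at most $1/(4s)$.

For (i), assume that $t_m>0$. By the Hahn–Banach theorem, some signed measure $\nu$ on $S$ of total variation one annihilates $\phi,\ldots,\phi^m$ and has $\nu(S)=t_m$. Draw $\phi$ from $|\nu|$, and let $u$ be the sign of $\nu$ at $\phi$. Then $d=t_m$ and $d_r=0$ for $r\ge1$. The data have the same law under $\Pi_1$ and $\Pi_{-1}$, while the prior means of $\theta$ differ by $t_m$. This proves (i).

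For (ii), let $\tau=1/(s\rho)$. The function $\int(uP_a+\tau V_a)\,d\Pi$ is convex in $a$ and linear in $\Pi$. By assumption, its maximum over $\Pi$ is at least $\rho$ for every $a$. The set of all $\Pi$ is weakly compact, so the minimax theorem gives one $\Pi$ for which the function is at least $\rho$ for every $a$.

Take the symmetric $a$ with $a_r=-d_r/(2\tau p_r)$ for $r\ge1$, reading $0/0$ as $0$. With $y=(s\sum_{r\ge1}d_r^2/p_r)^{1/2}$, this gives $d_0+\tau p_0-\rho y^2/4\ge\rho$. Also $\sum_{r\ge1}|d_r|\le y/\sqrt s\le\rho y/4$ and $\tau\le\rho/4$. Therefore

$$d\ge\rho(3+y^2-y)/4\ge\rho(1+y)/4.$$

Choose $\lambda=1/\{4(1+y)\}$. For one cell, the data laws under $\Pi_{\pm\lambda}$ satisfy $h^2\le2\lambda^2y^2/s$. For the whole sample, their total variation distance is thus at most $\sqrt2\lambda y<0.36$. Hence the test that compares $T$ with $1/2$ errs with probability at least $0.32$ under one of the two priors.

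The prior means of $\theta$ lie on opposite sides of $1/2$, at distance at least $\rho/32$ from it. By Chebyshev's inequality, $\theta$ deviates from its prior mean by $\rho/64$ or more with probability less than $0.03$. Part (ii) follows. □

PROOF OF THEOREM 2. Write $\varepsilon=\min S$ and $\kappa=\kappa(S)$.

**Step 1.** Proof of (a). Choose $\kappa'$ with $1/(2c)<\kappa'<\kappa$. Put $c'=c-1/(2\kappa')$ and $\eta=\min(\varepsilon c',1)/3$. There is an extrapolator of some size $m_0$ with $|P_a|\le e^{-\kappa'm_0}$ and $V_a\le1$ on $S$. Replacing it by a product of copies, we may assume that $\log2/(2\kappa'm_0)\le\eta$. Clip it at $A=e^{\kappa'm_0}$. It then satisfies $|P_a|\le2/A$ and $V_a\le1$ on $S$, and $\|a\|\le A$.

Let $k$ be the largest even integer with $A^k\le n^{1/2-\eta}$. Then $km_0\le\log n/(2\kappa')$ and $2^k\le n^\eta$. For $m\ge c\log n$, multiply $k$ copies and pad to size $m$. The padding uses at least $c'\log n$ units. Since $k$ is even, the resulting extrapolator has $P_a\ge0$ on $[0,1]$. On $S$ it satisfies

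$$P_a\le A^2n^{-1/2-\eta},\qquad V_a\le n^{-3\eta},\qquad\|a\|\le n^{1/2-\eta}.$$

By (3), the sum of $E|e_m|$ over $m\le\varepsilon^{-1}\log n$ is $O(n^{-1/2-\eta}\log^3n)$. Together with (2) and (12), this proves efficiency.

**Step 2.** Proof of (b). Choose $\eta'>0$ with $\kappa(c+2\eta'/\varepsilon)<1/2$, and let $\rho=n^{\eta'}s^{-1/2}$. Suppose that an extrapolator of size $m$ had $|P_a|\le\rho$ and $V_a\le n^{2\eta'}$ on $S$. Padding by $k=\lceil2\eta'\varepsilon^{-1}\log n\rceil$ units would give $B_{m+k}\le s^{-1/2}$. It would follow that

$$\kappa(m+k)\ge\tfrac12\log s\ge\{\tfrac12-o(1)\}\log n,$$

which is false for large $n$. Lemma A.2(ii) now gives the claim for any $0<\eta<\eta'$.

For two given distributions $F_0$ and $F_1$, replace each value $y\in\{0,1\}$ in $\mathcal P_0$ by an independent draw from $F_y$. This randomizes the data and changes $\theta$ by a fixed invertible affine map, so the lower bound carries over.

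**Step 3.** Proof of (c). Let $\hat{\mathcal R}$ be the maximum absolute error risk of $\hat\theta$, and let $\mathcal R$ be the minimax risk. A two-point comparison of common Bernoulli means shows that $\sqrt n\,\mathcal R$ is bounded away from zero.

Suppose that $\hat{\mathcal R}\ge n^\eta\mathcal R$ along a sequence of designs, for some $\eta>0$. Pass to a subsequence on which $m/\log n\to c_*\in[0,\infty]$ and $\mathcal R=n^{-x+o(1)}$ with $0\le x\le1/2$.

If $c_*=\infty$, part (a) gives a contradiction. If $c_*=0$, then $\mathcal R\ge e^{-mg(S)}/2$ by Lemma A.2(i), and $g(S)<\infty$ by Lemma A.1. Thus $x=0$, which contradicts $\hat{\mathcal R}\le1$.

Otherwise $s=n^{1+o(1)}$, and $\rho=\max(300\mathcal R,200s^{-1/2})=n^{-x+o(1)}$. The conclusion of Lemma A.2(ii) would give $\mathcal R\ge\rho/256$, which is impossible. So some extrapolator has $|P_a|\le\rho$ and $V_a\le s\rho^2$ on $S$. After clipping at $s\rho$, it satisfies, on $S$,

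$$|P_a|\le e^{m\{-x+o(1)\}/c_*},\qquad V_a\le e^{m\{1-2x+o(1)\}/c_*},\qquad\|a\|\le e^{m\{1-x+o(1)\}/c_*}.$$

Fix one member of the sequence for which the three $o(1)$ terms are at most $\eta/2$. For later members, multiply the largest even number of copies of this fixed extrapolator that fits in a cell, and ignore the $O(1)$ remaining units. The product has $P_a\ge0$ on $[0,1]$. Its three bounds are $n^{-x}$, $n^{1-2x}$ and $n^{1-x}$, each multiplied by $n^{\eta/2+o(1)}$. Theorem 1 and (12) give $\hat{\mathcal R}\le n^{-x+\eta/2+o(1)}$, a contradiction. □

PROOF OF THEOREM 3.

**Step 1.** Proof of (a). If $\varepsilon\ge1/2$, Lemma A.1 gives $B_m=t_m$ for all $m$, so $\kappa=g$.

Now let $S=[\varepsilon,1]$ with $1/4\le\varepsilon<1$. Let $\mathsf T_m$ be the Chebyshev polynomial, and let $a$ be the symmetric extrapolator with

$$P_a(\phi)=\mathsf T_m\Big(\frac{1+\varepsilon-2\phi}{1-\varepsilon}\Big)\Big/\mathsf T_m\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big).$$

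Its generating function is $\sum_ra_r\binom mrt^r=(1+t)^mP_a\{t/(1+t)\}$. Put $z_0=\varepsilon/(1-\varepsilon)$, $u=\sqrt{1+z_0}$ and $v=\sqrt{z_0+x}$. Using $2\mathsf T_m\{(y+y^{-1})/2\}=y^m+y^{-m}$, we obtain

$$\sum_ra_r\binom mr(-x)^r=\frac{(u+v)^{2m}+(u-v)^{2m}}{(u+\sqrt{z_0})^{2m}+(u-\sqrt{z_0})^{2m}}.$$

The right side is a polynomial in $x$ with nonnegative coefficients. For $x\ge0$, the ratio

$$\frac{u+v}{u+\sqrt{z_0}}=1+\frac{v-\sqrt{z_0}}{u+\sqrt{z_0}}$$

is nonincreasing in $z_0$, and $z_0\ge1/3$. Using also $4\sqrt y\le8/3+3y/2$, we get

$$\sum_r|a_r|\binom mrx^r\le2\Big(\frac{2+\sqrt{1+3x}}3\Big)^{2m}\le2\Big(\frac{55}{54}+\frac{5x}6\Big)^m.$$

For each $r$, choose $x>0$ so that the $r$th term in the binomial expansion on the right is the largest. This gives $|a_r|\le2(m+1)(55/54)^{m-r}(5/6)^r$. Hence, for $\phi\ge1/4$,

$$V_a(\phi)\le4(m+1)^2\Big\{\Big(\frac{55}{54}\Big)^2(1-\phi)+\frac{25}{36}\phi\Big\}^m\le4(m+1)^2(0.96)^m.\tag{13}$$

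So $B_m=t_m$ for all large $m$, and (4) gives $\kappa=\gamma$.

**Step 2.** Proof of (b). Let $t_m^*$ be the least maximum modulus on $S$ of a monic polynomial of degree $m$. A minimizer can be taken with roots in $[\varepsilon,1]$. Together with Lemma A.1(i), this gives $t_m^*\le t_m\le\varepsilon^{-m}t_m^*$. The logarithmic capacity of $S$ equals $\inf_m(t_m^*)^{1/m}$ [Ransford (1995), Section 5.5]. The first assertion now follows from Lemma A.1(iii).

Let $\varepsilon\le1/4$. The extrapolator $(1-2\delta_1)(1-\delta_2)$ has $V_a\le1$ and $|P_a|\le(1-\varepsilon)^3$ on $[\varepsilon,1]$. This gives the lower bound on $\kappa$.

For the upper bound, let $V_a(\varepsilon)\le1$. For complex $z$ with $|z|\le3\varepsilon$, the Cauchy–Schwarz inequality gives

$$|P_a(z)|\le\Big\{1+\frac{|z-\varepsilon|^2}{\varepsilon(1-\varepsilon)}\Big\}^{m/2}\le e^{11\varepsilon m}.$$

Slit this disc along $[\varepsilon,2\varepsilon]$. The harmonic measure $h_0>0$ of the slit, seen from $0$, does not depend on $\varepsilon$. The two-constants theorem gives

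$$1=P_a(0)\le\Big(\max_{[\varepsilon,1]}|P_a|\Big)^{h_0}e^{11\varepsilon m}.$$

Thus $\kappa\le11\varepsilon/h_0$.

**Step 3.** Proof of (c). Let $a$ be a symmetric extrapolator attaining $t_m$, and define

$$T=\frac12+\frac1s\sum_{j:R_j>0}(1-a_{R_j})\Big(\bar Y_j-\frac12\Big).$$

Put $u_j=2\mu_j-1$ and $U=s^{-1}\sum_ju_j^2\le1$. The bias is $-(2s)^{-1}\sum_ju_jP_a(\phi_j)$, whose square is at most $Ut_m^2/4$. The $j$th summand has variance at most

$$\tfrac14(1-u_j^2)E\{(1-a_{R_j})^2/R_j;R_j>0\}+\tfrac14V_a(\phi_j).$$

If $m\to\infty$, then $m\max_SV_a\to0$ by (13) or Lemma A.1(ii). By (8) and Minkowski's inequality, the last expectation is at most $\{1+o(1)\}/(m\varepsilon)$. Therefore

$$E(T-\theta)^2\le\frac{1-U}{4\varepsilon n}+\frac{Ut_m^2}4+o(1/n).$$

If $m$ stays bounded, then $t_m$ stays away from zero and the variance is $O(1/n)$. Arguing along subsequences gives the upper bound in (5) uniformly in $m$.

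The lower bound $t_m^2/4$ follows from Lemma A.2(i). For the other term, take all $\phi_j=\varepsilon$ and Bernoulli outcomes whose common mean has a beta prior with both parameters $k=\sqrt n$. Given $R$ respondents in total, the Bayes risk is $k/\{2(2k+1)(2k+R)\}$. By Jensen's inequality, its expectation is at least $\{1-o(1)\}/(4\varepsilon n)$. □

PROOF OF THEOREM 4.

**Step 1.** Proof of (a). The restricted class contains $G_0$, so (2) and (9)–(12) apply to $\hat\theta_K$. Fix $m$, and let $\mathcal U$ be the union of the supports of the $\phi$-marginals of $G_0$ and $\hat G$.

Suppose that $m\ge2K-1$. Use an extrapolator (7) with $x_i=1$ for $i\ge2K$. If $|\mathcal U|\le2K-1$, let $x_1,\ldots,x_{2K-1}$ cover $\mathcal U$. Then $D_a=0$.

If $|\mathcal U|=2K$, let $x_1,\ldots,x_{2K-1}$ cover all of $\mathcal U$ except one point $x_*$. In this case the two supports are disjoint, so only one of the two measures, say $G'$, charges $\{\phi=x_*\}$. Since $0\le\mu\le1$, (10) gives

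$$|D_a|\le|P_a(x_*)|\,G'\{\phi=x_*\}=\Big|\int P_a\,d(\hat G-G_0)\Big|\le\Delta.$$

No distance between support points enters this bound.

If $m\le2K-2$, use the extrapolator (7) that attains $t_m([\varepsilon,1])$. Then $|D_a|\le2t_m\le4e^{-\gamma m}$.

In every case Lemma A.1(ii) gives $\|a\|\le A$ and $V_a\le Aq^m$ on $[\varepsilon,1]$, for nonrandom $A$ and $q<1$. These constants depend on $K$ and $\varepsilon$, and only on $\varepsilon$ if $\varepsilon>1/2$. We may therefore take expectations in (11), although $a$ depends on the data:

$$E|e_m|\le4\Omega_me^{-\gamma m}I_{\{m\le2K-2\}}+29m\sqrt{Awq^m}+48Am^2w.$$

Sum over $m\le\varepsilon^{-1}\log n$ and use (12).

**Step 2.** Proof of (b). The term $n^{-1/2}$ follows from a two-point comparison of common Bernoulli means with all $\phi_j=1$.

Let $m\le2K-2$ and $z=(1+\varepsilon)/(1-\varepsilon)=\cosh\gamma$. For $i=0,\ldots,m+1$, put

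$$x_i=\frac{1-\varepsilon}2\Big(z-\cos\frac{i\pi}{m+1}\Big)\in[\varepsilon,1],\qquad c_i=\prod_{l\ne i}(x_i-x_l)^{-1}.$$

The divided difference $\sum_ic_if(x_i)$ vanishes for polynomials of degree at most $m$, and the $c_i$ alternate in sign. Normalize the positive and negative parts to probability measures $\nu_+$ and $\nu_-$. They share their first $m$ moments, and each has at most $\lceil(m+2)/2\rceil\le K$ atoms.

Under either measure, draw the $\phi_j$ independently, and let $Y$ in cell $j$ be Bernoulli with mean $\varepsilon/\phi_j$. A unit reports $1$, reports $0$ or does not respond with probabilities $\varepsilon$, $\phi_j-\varepsilon$ and $1-\phi_j$. The likelihood of a cell is thus a polynomial of degree at most $m$ in $\phi_j$. So the two priors give the same law for the data.

It remains to compare their means. The divided difference of $1/x$ has modulus $1/\prod_ix_i$. The Chebyshev polynomial of degree $m+1$ on $[\varepsilon,1]$ alternates between $1$ and $-1$ at the $x_i$, so $\sum_i|c_i|$ is the modulus of its leading coefficient. Let $\mathsf U_m(z)=\sinh\{(m+1)\gamma\}/\sinh\gamma$ be the Chebyshev polynomial of the second kind. Then

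$$\sum_i|c_i|=2^m\Big(\frac2{1-\varepsilon}\Big)^{m+1},\qquad\prod_ix_i=\Big(\frac{1-\varepsilon}2\Big)^{m+2}\frac{(z^2-1)\mathsf U_m(z)}{2^m}.$$

The prior means of $\theta$ therefore differ by

$$\frac{2\varepsilon}{\sum_i|c_i|\prod_ix_i}=\frac{1-\varepsilon}{\mathsf U_m(z)}\ge(1-\varepsilon)(1-e^{-2\gamma})e^{-\gamma m}.$$

Every estimator has maximum risk at least half of this difference.

**Step 3.** Proof of (c). In (7), use each of the $K$ points $2\ell$ times and set the remaining $x_i$ equal to $1$. Then $P_a\ge0$ on $[0,1]$ and $P_a(\phi_j)\le\varepsilon^{-2K\ell}\eta^{2\ell}$. By Lemma A.1(ii), $\|a\|\le C$ and $V_a(\phi_j)\le C(1-\varepsilon)^m$. From (3) and (12),

$$\sum_mE|e_m|\le C\Big\{\eta^{2\ell}+n^{-1/2}\sum_{m\ge\min_jn_j}m(1-\varepsilon)^{m/2}+\frac{1+\log^3n}n\Big\}.$$

This gives the risk bound. With $\eta=0$, $\ell=1$ and $\min_jn_j\to\infty$, the right side is $o(n^{-1/2})$, which gives efficiency. □

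PROOF OF THEOREM 5. Independently and with equal probabilities, give each cell either $(\phi,Y)=(\phi',0)$ or $(\phi,Y)=(\phi'',1)$. Let $q(r)$ be the posterior probability of the second type given $R_j=r$. It increases with $r$.

Condition on the response indicators and on the partition. For a part $\mathcal A$, the conditional expectation of its respondent mean is

$$\frac{\sum_{j\in\mathcal A}R_j\,q(R_j\vee1)}{\sum_{j\in\mathcal A}R_j}\ge\frac1{|\mathcal A|}\sum_{j\in\mathcal A}q(R_j\vee1),$$

by Chebyshev's inequality for similarly ordered sequences. The conditional expectation of $\theta$ is $s^{-1}\sum_jq(R_j)$. Allowing for the event that nobody responds, the prior mean of the bias is at least

$$P(R_1=0)\{q(1)-q(0)\}-2(1-\phi')^n.$$

Now $P(R_1=0)q(0)=(1-\phi'')^m/2$. The posterior odds at $r=0$ are at most one, and those at $r=1$ are $\psi$ times as large. Hence $q(1)/q(0)\ge2\psi/(1+\psi)$, and the result follows. □

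PROOF OF COROLLARY 1. The summands of $L_n$ are independent, centered and bounded by $w/\varepsilon$, where $\varepsilon$ is the lower bound on the $\phi_j$. Lindeberg's theorem gives $L_n/\sqrt{v_n}\to_dN(0,1)$.

As $n_j\to\infty$, the difference $n_j\hat\sigma_j^2I_{\{R_j\ge2\}}/R_j-\sigma_j^2/\phi_j$ tends to zero in probability, uniformly over cells. Its second moment is bounded, because $r^{-2}\le6/\{(r+1)(r+2)\}$. Hence it also tends to zero uniformly in $L^1$. Since $\sum_jW_j^2/n_j\le w$, we obtain $nE|\hat v-v_n|\to0$. Efficiency and Slutsky's theorem complete the proof. □
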